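\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Relaxed Proximal Point Algorithm with Varying Proximal Parameters:\\
Anytime Acceleration and Its Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the \emph{relaxed proximal point algorithm} (RPPA) for convex minimization when
the proximal parameters $\lambda_k>0$ and the relaxation parameters $\alpha_k>0$ may both
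vary, are fixed in advance, and must give a last-iterate guarantee at \emph{every}
iteration $N$. Let $\Lambda_N=\sum_{k\le N}\lambda_k$ and $p=\log_2(1+\sqrt2)\approx1.2716$.
Without relaxation, the tight rate of the function value residual is $1/(4\Lambda_N)$.
We obtain three results.
(i) We construct a schedule with $\Lambda_N=O(N)$ whose function value residual is
$O(1/N^{2-1/p})$ for all $N$. The exponent $2-1/p\approx1.2136$ exceeds
$2p/(p+1)\approx1.1195$, the optimal anytime exponent of gradient descent with
predetermined stepsizes.
(ii) This exponent is optimal. Whatever the proximal parameters, no relaxation schedule
has worst-case residual $O(1/(\Lambda_NN^\beta))$ for all $N$ with $\beta>1-1/p$.
If $\Lambda_N=O(N)$ and $\lambda_k=O(k^\theta)$ with $\theta\ge0$, the optimal anytime
exponent is exactly $1+\frac{p-1}{p+1}(1+\min\{\theta,1/p\})$.
(iii) For the subgradient norm, varying the proximal parameters does not help. If
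$\Lambda_N\to\infty$, the best asymptotic anytime bound is $1/(2\Lambda_N)$, and the
schedule of Teboulle and Vaisbourd attains it.
\end{abstract}

\noindent\textbf{Mathematical Subject Classifications}: 90C25, 90C60, 65K05

\section{Introduction}

We are concerned with the problem
\begin{equation}\tag{$\mathcal Q$}\label{Q}
\underset{x\in\R^d}{\mathrm{minimize}}\quad f(x),
\end{equation}
in which $f:\R^d\to\R\cup\{\infty\}$ is proper, closed and convex, and has a minimizer
$x^\star$. For $\lambda>0$, the point $\Prox_{\lambda f}(x)$ minimizes
$f(y)+\frac1{2\lambda}\|y-x\|^2$ over $y$. Algorithm~\ref{alg} states the \emph{relaxed
proximal point algorithm} (RPPA) with varying proximal parameters. We number the iterations
from $1$, so that $z^N$ costs $N$ proximal evaluations. A \emph{schedule} is an infinite
sequence of positive pairs $(\lambda_k,\alpha_k)$ that does not depend on $f$ or on the
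starting point.

\begin{algorithm}[ht]
\caption{RPPA with varying proximal parameters}\label{alg}
\SetKwInOut{Input}{input}
\Input{$x^1\in\R^d$ and a schedule $(\lambda_k,\alpha_k)_{k\ge1}$}
\For{$k=1,2,\ldots$}{
$z^k=\Prox_{\lambda_kf}(x^k)$,\quad $g^k=(x^k-z^k)/\lambda_k$\\
$x^{k+1}=x^k+\alpha_k(z^k-x^k)$}
\end{algorithm}

For a given schedule we put $\Lambda_N=\sum_{k=1}^N\lambda_k$ and consider the three measures
\[
E_N=\sup\frac{f(z^N)-f(x^\star)}{\|x^1-x^\star\|^2},\qquad
G_N=\sup\frac{\|g^N\|}{\|x^1-x^\star\|},\qquad
\widetilde G_N=\sup\frac{\|g^N\|^2}{f(x^1)-f(x^\star)}.
\]
The suprema run over all $d$, $f$, $x^\star$ and $x^1$ for which the denominator is positive
and finite. The choice $\alpha_k\equiv1$ gives the proximal point algorithm (PPA)
\cite{Mar70,Roc76}, for which $E_N=1/(4\Lambda_N)$ \cite{Gul91,THG17}. Thus $\Lambda_N$ is
the natural yardstick, and the gain from relaxation is the factor by which $E_N$ falls below
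$1/(4\Lambda_N)$.

Wang, Ma, Yang and Zhou \cite{WMYZ24} analyzed RPPA with constant $\lambda_k$ and obtained
two kinds of guarantee. The schedule of Teboulle and Vaisbourd (TV) \cite{TV23} gains a
factor tending to $2$, and its bound is valid for every $N$. Schedules built from the silver
stepsizes of Altschuler and Parrilo \cite{AP23} gain a factor of order $N^{p-1}$, where
\[
\rho=1+\sqrt2,\qquad p=\log_2\rho\approx1.2716,\qquad q=1/p\approx0.7864,
\]
but only at a horizon chosen beforehand. The case of varying $\lambda_k$ was left open in
\cite{WMYZ24}. We ask how much can be gained at every $N$, that is, in the \emph{anytime}
sense, once $\lambda_k$ is free to vary. The answer is expressed by
\begin{equation}\label{betastar}
\beta^\star(\theta)=\frac{p-1}{p+1}\,\bigl(1+\min\{\theta,q\}\bigr),\qquad\theta\ge0,
\end{equation}
which increases from $\beta^\star(0)\approx0.1195$ to $\beta^\star(q)=1-q\approx0.2136$.
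Table~\ref{tab} gives an overview.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Measure & Proximal parameters & Anytime upper bound & Lower bound\\
\midrule
$E_N$ & constant, TV's schedule & $\sim1/(4\cdot2\Lambda_N)$ \cite{WMYZ24}
 & tight for this schedule \cite{WMYZ24}\\
$E_N$ & constant & $O(N^{-2p/(p+1)})$, from \cite{ZLDC25}
 & optimal exponent [\textbf{Cor.~\ref{cor}}]\\
$E_N$ & $\Lambda_N=O(N)$, $\lambda_k=O(k^\theta)$
 & $O(N^{-1-\beta^\star(\theta)})$ [\textbf{Thm.~\ref{thm:upper}}]
 & optimal exponent [\textbf{Cor.~\ref{cor}}]\\
$E_N$ & $\Lambda_N=O(N)$ & $O(N^{-(2-1/p)})$ [\textbf{Thm.~\ref{thm:upper}}]
 & optimal exponent [\textbf{Cor.~\ref{cor}}]\\
\midrule
$G_N$, $\widetilde G_N$ & $\Lambda_N\to\infty$ & $\sim1/(2\Lambda_N)$, by TV's schedule
 & optimal constant [\textbf{Thm.~\ref{thm:grad}}]\\
\bottomrule
\end{tabular}
\caption{Bounds for RPPA that hold at every iteration.}\label{tab}
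\end{table}

\subsection{Connection with gradient descent methods}

When $\lambda_k\equiv\lambda$, Algorithm~\ref{alg} is \emph{gradient descent} (GD) on the
Moreau envelope $f^\lambda$, and $f(z^k)\le f^\lambda(x^k)$. Upper bounds for GD therefore
apply to RPPA. When $\lambda_k$ varies, successive iterations use different envelopes, and
neither the upper nor the lower bounds for GD apply directly.

The following heuristic, which is not used in the proofs, explains the difference. Suppose
that $\|x^1-x^\star\|=1$ and that the steps taken so far add up to $A$, so that the residual
and the subgradient norm are of order $1/A$. A long step of size $b$ can overshoot the
solution by $b/A$. The next proximal step, with parameter $\lambda$, then leaves a residual
of order $b^2/(A^2\lambda)$. An anytime guarantee thus requires $b^2\lesssim\lambda A$. For
constant $\lambda$ this caps the steps at $\sqrt A$. However, silver-type schedules take
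only one step of size $b$ in every $b^q$ iterations. Each such step can be followed by
$\lambda\approx b^q$ while the average proximal parameter stays bounded. The cap then rises
to $A^{1/(2-q)}$, which leads to the exponent $2-q$. The difficulty is that each shorter step
between the long ones needs the same protection, and the total cost has to remain $O(N)$.

\subsection{Prior work on anytime stepsize design and lower bounds}

Grimmer, Shu and Wang \cite{GSW24} and Zhang and Jiang \cite{ZJ24} gave rules for joining
GD schedules that recover the silver stepsizes and extend them to any prescribed length.
Kornowski and Shamir \cite{KS24} asked whether a single infinite schedule can accelerate
the last iterate of GD at all times. Zhang, Lee, Du and Chen \cite{ZLDC25} answered this
with the rate $O(N^{-2p/(p+1)})$, by joining silver schedules of slowly increasing length.

Anytime lower bounds for GD were first proved by Tsai, Fatkhullin, Zhang and He
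\cite{TFZH26}. Ma and Chen \cite{MC26} introduced hard instances adapted to selected long
steps, and Jung, Cho and Yun \cite{JCY26} built such instances as chains of planar
functions. By bending the trajectory within each plane, Ye and Liu \cite{YL26} showed that
the exponents $p$ (fixed horizon) and $2p/(p+1)$ (anytime) are optimal for nonnegative
stepsizes. Jeong and Hong \cite{JH26} proved the fixed-horizon bound $\Omega(N^{-p})$ for
real stepsizes, by way of a bound on the number of long steps. For the gradient norm,
Vernimmen and Glineur \cite{VG26} obtained anytime limits, including a sharp asymptotic
constant $1/2$ for GD. All these results concern one fixed smooth function, which
corresponds to constant $\lambda_k$.

\subsection{Contributions}

\begin{enumerate}[leftmargin=*]
\item For each $\theta\in[0,q]$ we construct a schedule with
$1\le\lambda_k=O(k^\theta)$, $\Lambda_N=O(N)$ and $E_N=O(N^{-1-\beta^\star(\theta)})$ for all
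$N$ (Theorem~\ref{thm:upper}). With the same proximal parameters, PPA has $E_N=\Theta(1/N)$.
For $\theta>0$ the rate is faster than any anytime rate of GD with predetermined
nonnegative stepsizes. We use the joining rule of \cite{GSW24,ZJ24} and the outer structure
of \cite{ZLDC25}. The new ingredients are a recursion that replaces the balanced silver
split by an unbalanced one where needed, and a bound on all intermediate iterates.

\item We prove that these exponents are optimal (Theorem~\ref{thm:lower} and
Corollary~\ref{cor}). The main bound, that the anytime gain over PPA has exponent at most
$1-1/p$, needs no assumption on the proximal parameters. In particular, the gain $N^{p-1}$
of \cite{WMYZ24} cannot be made valid for all $N$. Our hard instance is a proximal version
of the one in \cite{YL26}. The new exponent comes from a bound on the sum of the squared
overshoots, which takes the place of a bound on the largest step.

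\item For both subgradient measures we show that TV's schedule is asymptotically optimal in
the anytime sense, including its constant, among all schedules with $\Lambda_N\to\infty$
(Theorem~\ref{thm:grad}).
\end{enumerate}

\subsection{Notation and organization}

We write $t^+=\max\{t,0\}$, and $\log$ is the natural logarithm. The relation $a\asymp b$
means that $a/b$ lies between two positive absolute constants, and $a_N\sim b_N$ means
$a_N/b_N\to1$. Projection onto a closed convex set $\cK$ is denoted by $P_\cK$, and its
normal cone at $g$ by $N_\cK(g)$. An interval is a nonempty set of consecutive indices.

Section~\ref{sec:pre} contains the joining rule and some one-dimensional lower bounds.
Section~\ref{sec:grad} treats the subgradient norm. The accelerated schedules are
constructed in Section~\ref{sec:upper}, and their exponents are shown to be optimal in
Section~\ref{sec:lower}. Section~\ref{sec:con} lists what remains open.

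\section{Preliminaries}\label{sec:pre}

We call $\mu_k=(\alpha_k-1)\lambda_k$ the \emph{overshoot} of iteration $k$. Three sequences
form a run of Algorithm~\ref{alg} if and only if
\begin{equation}\label{run}
g^k\in\partial f(z^k),\qquad x^k=z^k+\lambda_kg^k,\qquad
x^{k+1}=z^k-\mu_kg^k=x^k-\alpha_k\lambda_kg^k .
\end{equation}
Every $E_N$ is finite, since $\|x^{k+1}-x^\star\|\le(1+\alpha_k)\|x^k-x^\star\|$ and
$f(z^N)-f(x^\star)\le\|x^N-x^\star\|^2/(2\lambda_N)$. Let
\[
\varphi(\eps)=\frac{1-\eps}{1+\eps},\qquad \eps\in[0,1].
\]
This is a decreasing involution with fixed point $1/\rho$. Note also that $\rho^{-q}=1/2$.
The first lemma is the inequality behind the silver exponent, cf.\ \cite{GSW24,ZJ24}.

\begin{lemma}\label{lem:silver}
For $\eps\in[0,1]$ we have $\eps^q+\varphi(\eps)^q\ge1$, with equality at $\eps=1/\rho$.
Consequently, if $x,y>0$ and $x^q+y^q=1$, then $x+y+xy\le1$.
\end{lemma}
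\begin{proof}
Let $F(\eps)=\eps^q+\varphi(\eps)^q$. Since $F\circ\varphi=F$, it is enough to consider
$[0,1/\rho]$, and $F=1$ at both endpoints. The derivative $F'$ has the sign of
\[
\Delta(\eps)=(q-1)\log\eps+\log(1-\eps^2)-q\log\varphi(\eps)-\log2,
\]
which satisfies $\Delta(0^+)=+\infty$ and $\Delta(1/\rho)=0$. The concave quadratic
$\eps(1-\eps^2)\Delta'(\eps)=-(1+q)\eps^2+2q\eps-(1-q)$ is negative at $0$ and equals
$2\rho^{-1}(2q-1-\rho^{-1})>0$ at $1/\rho$. Hence $\Delta$ first decreases and then increases
to $0$, so it is first positive and then negative. Thus $F$ rises and then falls, and
$F\ge1$. For the last claim, $y^q=1-x^q\le\varphi(x)^q$ gives $y(1+x)\le1-x$.
\end{proof}

The next definition is a proximal form of the $s$-composability of \cite{GSW24}.

\begin{definition}
A \emph{block} is a finite list $(\lambda_1,\mu_1,\ldots,\mu_{n-1},\lambda_n)$, and its
\emph{weight} $a$ is the sum of its entries. Running it from $x=x^1$ produces the
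\emph{output} $(z,g)=(z^n,g^n)$. The block is \emph{composable} if, for every $f$, every $x$
and every $y\in\mathrm{dom}(f)$,
\begin{equation}\label{comp}
2a\bigl(f(z)-f(y)\bigr)+a^2\|g\|^2+\|z-y\|^2\le\|x-y\|^2 .
\end{equation}
\end{definition}

A single proximal step is composable with weight $\lambda$. To see this, expand
$\|z+\lambda g-y\|^2$ and use $\langle g,z-y\rangle\ge f(z)-f(y)$.

\begin{lemma}\label{lem:two}
Let $g\in\partial f(z)$ and $\mu\ge0$. Run a composable block of weight $a$ from $z-\mu g$,
and let $(z',g')$ be its output. Then
\begin{equation}\label{two}
a^2\|g'\|^2+\omega\bigl(f(z')-f(z)\bigr)\le\mu^2\|g\|^2
\qquad\text{for all }\omega\in[a-\mu,\,2a].
\end{equation}
\end{lemma}
\begin{proof}
Put $v=z'-z$. Taking $y=z$ and $y=z'$ in \eqref{comp} gives, respectively,
\begin{align*}
2a\bigl(f(z')-f(z)\bigr)+a^2\|g'\|^2+\|v\|^2&\le\mu^2\|g\|^2,\\
a^2\|g'\|^2\le\|v+\mu g\|^2&\le\|v\|^2+2\mu\bigl(f(z')-f(z)\bigr)+\mu^2\|g\|^2 .
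\end{align*}
The first line implies \eqref{two} for $\omega=2a$. Half the sum of the two lines is
\eqref{two} for $\omega=a-\mu$. The other values of $\omega$ follow by convex combination.
\end{proof}

\begin{lemma}[Joining rule, after \cite{GSW24,ZJ24}]\label{lem:join}
Take composable blocks of weights $a'$ and $b$, and let $\mu>0$ solve $\mu(a'+b+\mu)=a'b$.
Their \emph{join}, which consists of the first block, the overshoot $\mu$ and the second
block, is composable with weight $a=a'+b+\mu$. With $\eps=b/a$ we have
\begin{equation}\label{split}
a'=\varphi(\eps)a,\qquad b=\eps a,\qquad \mu=\eps a'=\varphi(\eps)b .
\end{equation}
Conversely, \eqref{split} describes a join of weight $a$ for every $\eps\in(0,1)$.
\end{lemma}
\begin{proof}
The relations \eqref{split} restate the equations $\mu a=a'b$ and $a=a'+b+\mu$. Let $(z,g)$
and $(z',g')$ be the two outputs, and let $x'=z-\mu g$. By the subgradient inequality,
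\[
\|z-y\|^2\ge\|x'-y\|^2+2\mu\bigl(f(z)-f(y)\bigr)-\mu^2\|g\|^2 .
\]
Together with \eqref{comp} for both blocks, this gives
\[
\|x-y\|^2\ge\|z'-y\|^2+2a\bigl(f(z')-f(y)\bigr)+b^2\|g'\|^2
+(a'+\mu)\Bigl[2\bigl(f(z)-f(z')\bigr)+(a'-\mu)\|g\|^2\Bigr].
\]
By \eqref{split}, $b-\mu>0$, $2b^2/(b-\mu)=a+b$ and $2\mu^2/(b-\mu)=a'-\mu$. Hence
Lemma~\ref{lem:two}, for the second block and $\omega=b-\mu$, shows that the bracket is at
least $(a+b)\|g'\|^2$. Since $a'+\mu=a-b$, the total coefficient of $\|g'\|^2$ is $a^2$.
\end{proof}

We close this section with lower bounds in terms of
\[
H_N=\Lambda_N+\sum_{k<N}\mu_k^+ .
\]
This quantity increases with $N$, and $\sum_{i<k}\alpha_i\lambda_i+\lambda_k\le H_N$ for all
$k\le N$. The bounds \eqref{huber} extend \cite[Lemma 2.3]{WMYZ24} to varying $\lambda_k$.

\begin{lemma}[One-dimensional lower bounds]\label{lem:1d}
For every schedule and every $N\ge1$,
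\begin{align}
E_N&\ge\frac1{4H_N},& G_N&\ge\frac1{H_N},& \widetilde G_N&\ge\frac1{H_N},\label{huber}\\
E_{N+1}&\ge\frac{(\mu_N^+)^2}{4\lambda_{N+1}H_N^2},&
G_{N+1}&\ge\frac{\mu_N^+}{\lambda_{N+1}H_N},&
\widetilde G_{N+1}&\ge\frac{(\mu_N^+)^2}{\lambda_{N+1}^2H_N}.\label{flip}
\end{align}
\end{lemma}
\begin{proof}
Take $f(x)=\max\{x,-sx\}$ on $\R$ with $s>0$. If $x^1\ge H_N$, then $g^k=1$ and
$z^k\ge x^1-H_N$ for all $k\le N$. The choices $x^1=2H_N$ and $x^1=H_N$ give \eqref{huber}.

For \eqref{flip}, assume $\mu_N>0$ and build a run backward from $x^N=\lambda_N$, $g^N=1$,
$z^N=0$. Given $x^{k+1}>0$, let $g^k=1$ if $x^{k+1}+\mu_k\ge0$, and let
$g^k=x^{k+1}/|\mu_k|\in(0,1)$ otherwise. Set $z^k=x^{k+1}+\mu_kg^k$ and
$x^k=x^{k+1}+\alpha_k\lambda_kg^k$. Then $z^k\ge0$, with $z^k=0$ in the second case, so
\eqref{run} holds for every $s$. Moreover $0<x^1\le H_N$ and $x^{N+1}=-\mu_N$. The choice
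$s=\mu_N/(2\lambda_{N+1})$ gives $f(z^{N+1})=\mu_N^2/(4\lambda_{N+1})$. The choice
$s=\mu_N/\lambda_{N+1}$ gives $|g^{N+1}|=\mu_N/\lambda_{N+1}$.
\end{proof}

\section{Tight anytime analysis for the subgradient norm}\label{sec:grad}

By \eqref{flip}, keeping the subgradient small after an overshoot $\mu_N$ requires a proximal
parameter of the same order as $\mu_N$. The overshoots can then contribute no more than
$\Lambda_N$ does. The following theorem makes this precise.

\begin{theorem}\label{thm:grad}
Every schedule with $\Lambda_N\to\infty$ satisfies
\[
\limsup_{N\to\infty}\Lambda_NG_N\ge\tfrac12\qquad\text{and}\qquad
\limsup_{N\to\infty}\Lambda_N\widetilde G_N\ge\tfrac12 .
\]
Both are equalities for TV's schedule with $\lambda_k\equiv1$.
\end{theorem}
\begin{proof}
Suppose that for some $\kappa>2$ one of the two measures is at most $1/(\kappa\Lambda_N)$ for
all large $N$. Put $u_N=H_N/\Lambda_N$. For large $N$, \eqref{huber} gives $u_N\ge\kappa$, and
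\eqref{flip} gives either $\mu_N^+\le\lambda_{N+1}u_N/\kappa$ or
$\mu_N^+\le\lambda_{N+1}\sqrt{u_N/\kappa}$. The second bound implies the first. Therefore
$H_{N+1}\le H_N+2\lambda_{N+1}u_N/\kappa$, that is,
\[
u_{N+1}\le u_N\Bigl(1-\Bigl(1-\frac2\kappa\Bigr)\frac{\lambda_{N+1}}{\Lambda_{N+1}}\Bigr).
\]
Since $\Lambda_N\to\infty$, the series $\sum\lambda_N/\Lambda_N$ diverges. Hence $u_N\to0$, a
contradiction.

TV's schedule is given by $a_1=1$, $(\alpha_N-1)(a_N+\alpha_N)=a_N$ and
$a_{N+1}=a_N+\alpha_N$. It is obtained by repeatedly joining one step with $\lambda=1$ on the
right. So its first $N$ steps form a composable block of weight $a_N$, and $a_N\sim2N$
because $\alpha_N\to2$. Taking $y=x^\star$ in \eqref{comp} gives $G_N\le1/a_N$. Adding
\eqref{comp} for $y=x^1$ and for $y=z^N$ gives $a_N\|g^N\|^2\le f(x^1)-f(z^N)$, so
$\widetilde G_N\le1/a_N$ as well.
\end{proof}

\section{Accelerate RPPA at every iteration via varying proximal parameters}\label{sec:upper}

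For the function value, \eqref{flip} is less restrictive, because $\mu_N$ enters
quadratically. We first construct blocks in which every overshoot is followed by a large
enough proximal step. We then join these blocks into one infinite schedule.

\subsection{Blocks with controlled intermediate iterates}

Besides its weight $a$, each block carries a \emph{level} $\ell$, which is the proximal
parameter needed to absorb the overshoot that precedes the block.

\begin{definition}\label{def:B}
For $\ell>0$ and $a\ge\max\{1,\ell\}$, let
\begin{equation}\label{eps}
\eps=\min\Bigl\{\frac1\rho,\ \Bigl(\frac{a^q}{\ell}\Bigr)^{1/(2-q)}\Bigr\}.
\end{equation}
If $\varphi(\eps)a<\max\{1,\ell\}$, then $\cB(a,\ell)$ is a single proximal step with
$\lambda=a$. Otherwise $\cB(a,\ell)$ is the join of the \emph{left part}
$\cB(\varphi(\eps)a,\ell)$ and the \emph{right part} $\cB(\eps a,\eps^2\ell)$.
\end{definition}

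The choice $\eps\equiv1/\rho$ would give the silver schedule. The levels at depth $n$ would
then add up to $\ell(1+\rho^{-2})^n$, which is too expensive. Rule \eqref{eps} departs from
the silver split only where the level is large compared with $a^q$.

The recursion is well defined. Clearly $\eps a\ge\eps^2\ell$. If $\eps=1/\rho$, then
$\eps a=\varphi(\eps)a\ge1$. Otherwise $\ell\le a$ gives $\eps\ge a^{-(1-q)/(2-q)}\ge1/a$.
So both parts have weight between $1$ and $a-1$, and the recursion terminates. We record
three properties.
\begin{enumerate}[label=(B\arabic*)]
\item $\cB(a,\ell)$ is composable with weight $a$, and its overshoots are positive. This is
Lemma~\ref{lem:join}.
\item All its proximal parameters lie in $[1,\rho\max\{1,\ell\}]$. Indeed,
$\varphi(\eps)\ge1/\rho$, and levels never increase along the recursion.
\item Every right part $\cB(b,\ell')$ has $\ell'\le b^q$ and is preceded by an overshoot of
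at least $b/\rho$. This follows from $\eps^{2-q}\le a^q/\ell$ and \eqref{split}.
\end{enumerate}

\begin{lemma}[Intermediate iterates]\label{lem:inner}
Let $b\ge1$, $0<\ell\le b^q$, $\mu\ge b/\rho$ and $g\in\partial f(z)$. Run $\cB(b,\ell)$ from
$z-\mu g$. Then every proximal point $\tilde z$ of this run, other than the last one,
satisfies
\[
f(\tilde z)\le\Psi:=f(z)+\frac{\mu^2}{2\ell}\|g\|^2 .
\]
\end{lemma}
\begin{proof}
We use induction on the number of steps. For a single step there is nothing to prove.
Otherwise, pass repeatedly to the left part. This gives initial segments $\cB(a_i,\ell)$ with
$\ell\le a_0<a_1<\cdots<a_n=b$, of which $\cB(a_0,\ell)$ is a single step. For $i\ge1$, the
block $\cB(a_i,\ell)$ is the join of $\cB(a_{i-1},\ell)$ and
$\mathcal R_i=\cB(\eps_ia_i,\eps_i^2\ell)$, with overshoot $\eps_ia_{i-1}$. Let $(z_i,g_i)$
be the output of $\cB(a_i,\ell)$.

Since $\ell\le b^q$, we have $\eps_n=1/\rho$. Hence $a_i\le b/\rho\le\mu$ for $i<n$, and
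$2\ell\in[a_i-\mu,2a_i]$. Lemma~\ref{lem:two} with $\omega=2\ell$ gives
\begin{equation}\label{pot}
f(z_i)+\frac{a_i^2}{2\ell}\|g_i\|^2\le\Psi\qquad(0\le i<n).
\end{equation}
In particular $f(z_i)\le\Psi$ for $i<n$. By (B3), the induction hypothesis applies to
$\mathcal R_{i+1}$. It bounds $f$ at all points of $\mathcal R_{i+1}$ other than $z_{i+1}$ by
\[
f(z_i)+\frac{(\eps_{i+1}a_i)^2}{2\eps_{i+1}^2\ell}\|g_i\|^2,
\]
which is the left side of \eqref{pot}. This covers every point except $z_n$.
\end{proof}

The next lemma shows that this protection costs only a constant factor.

\begin{lemma}[Cost of a block]\label{lem:cost}
If $b\ge1$ and $0<\ell\le b^q$, then the number of steps of $\cB(b,\ell)$ and the sum of its
proximal parameters are both $\asymp b^q$.
\end{lemma}
\begin{proof}
Let $\gamma=\frac{1-q}{2-q}$ and $\sigma=\frac q{2-q}=0.648\ldots$, so that $2\gamma+\sigma=1$,
$1-\gamma=\frac1{2-q}$ and $\sigma=q(1-\gamma)$. We first note that
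\begin{equation}\label{contr}
\varphi(\eps)^\sigma+\tfrac{26}{25}\,\eps\le1\qquad(0\le\eps\le1/\rho).
\end{equation}
Indeed, $(\varphi^\sigma)''=4\sigma(\sigma-\eps)\varphi^\sigma/(1-\eps^2)^2>0$ on this
interval, so the left side is convex. It equals $1$ at $\eps=0$, and at $\eps=1/\rho$ it is
less than $0.566+0.431<1$.

For an arbitrary block $\cB(a,\ell)$, let $S(a,\ell)$ be the sum of all its proximal
parameters except the first. We prove by induction that
\begin{equation}\label{S}
S(a,\ell)\le\rho(a^q-1)+50\rho\,T,\qquad\text{where }T=\ell^\gamma a^\sigma .
\end{equation}
For a single step $S=0$. For a join, write $\varphi=\varphi(\eps)$. The values of $T$ for the
left and right parts are $\varphi^\sigma T$ and $\eps T$. By (B2), the first proximal
parameter of the right part is at most $\rho(1+\eps^2\ell)$. Therefore
\[
S(a,\ell)\le\rho(a^q-1)+\rho(\varphi^q+\eps^q-1)a^q+\rho\,\eps^2\ell
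+50\rho\,(\varphi^\sigma+\eps)T .
\]
Put $y=\ell/a^q$, so that $T=y^\gamma a^q$ and $\eps\le y^{\gamma-1}$. Then
$\eps^2\ell=\eps^2ya^q\le\eps T$. We also have $(\varphi^q+\eps^q-1)a^q\le\eps T$. For
$\eps=1/\rho$ the left side vanishes, and for $\eps=y^{\gamma-1}$ it is at most
$\eps^qa^q=\eps y^\gamma a^q$. Now \eqref{S} follows from \eqref{contr}.

For $\cB(b,\ell)$ we have $T\le b^q$. By \eqref{S} and (B2), its proximal parameters sum to
at most $52\rho\,b^q$. Let $n$ be its number of steps. Applying Lemma~\ref{lem:silver} to
each join and then H\"older's inequality, we get
\[
b^q\le\sum_{k=1}^n\lambda_k^q\le n^{1-q}(52\rho\,b^q)^q .
\]
Thus $(52\rho)^{-q/(1-q)}b^q\le n\le\sum_k\lambda_k\le52\rho\,b^q$.
\end{proof}

\subsection{The infinite schedule and its convergence rate}

Fix $\theta\in[0,q]$ and let
\[
\tau=\frac{1+\theta}{2+\theta(1-q)}\in\Bigl[\frac12,\frac1{2-q}\Bigr].
\]
Start with a single step with $\lambda_1=1$, which has weight $A_0=1$. Suppose that an
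initial segment of weight $A_i$ has been built. Put
\begin{equation}\label{outer}
b_i=A_i^\tau,\qquad m_i(A_i+b_i+m_i)=A_ib_i\ \ (m_i>0),\qquad \ell_i=\frac{m_i^2}{A_i}.
\end{equation}
Append the overshoot $m_i$ and the block $\cB(b_i,\ell_i)$. We call this \emph{stage} $i$.
The result is a join of weight $A_{i+1}=A_i+b_i+m_i$.

Since $b_i\le A_i$, the parameter $\eps=b_i/A_{i+1}$ in \eqref{split} satisfies
$\eps\le\varphi(\eps)$, that is, $\eps\le1/\rho$. Using also $2\tau-1\le\tau q$, we obtain
\begin{equation}\label{outer2}
b_i/\rho\le m_i\le b_i,\qquad A_{i+1}\le\rho A_i,\qquad \ell_i\le A_i^{2\tau-1}\le b_i^q .
\end{equation}
In particular $\cB(b_i,\ell_i)$ is defined. The relaxation parameters are recovered from
$\alpha_k=1+\mu_k/\lambda_k$.

\begin{theorem}[Anytime acceleration]\label{thm:upper}
There is an absolute constant $C$ such that, for each $\theta\in[0,q]$, the schedule
\eqref{outer} satisfies $\alpha_N>1$, $1\le\lambda_N\le CN^\theta$, $\Lambda_N\le CN$ and
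\[
f(z^N)-f(x^\star)\le\frac{C\|x^1-x^\star\|^2}{N^{1+\beta^\star(\theta)}}
\]
for every problem \eqref{Q}, every $x^1$ and every $N\ge1$. For $\theta=q$ the exponent is
$2-1/p$.
\end{theorem}
\begin{proof}
For $N=1$ the bound follows from \eqref{comp}. Let $N$ belong to stage $i$, and let $(z,g)$
be the output of the initial segment of weight $A_i$. This segment is composable. If $N$ is
not the last index of its stage, then \eqref{outer2}, Lemma~\ref{lem:inner} and \eqref{comp}
with $y=x^\star$ give
\[
f(z^N)-f(x^\star)\le f(z)-f(x^\star)+\frac{A_i}2\|g\|^2\le\frac{\|x^1-x^\star\|^2}{2A_i}.
\]
If $N$ is the last index, the same final bound follows from \eqref{comp} for the segment of
weight $A_{i+1}$.

It remains to relate $A_i$ to $N$. Let $\nu=1-\tau(1-q)\in[q,1)$. By \eqref{outer2},
$A_{j+1}\asymp A_j$ and $A_{j+1}-A_j\asymp A_j^\tau$. The mean value theorem gives
\[
A_{j+1}^\nu-A_j^\nu\asymp A_j^{\nu-1+\tau}=b_j^q .
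\]
By Lemma~\ref{lem:cost}, the number of steps and the sum of the proximal parameters in the
segment of weight $A_j$ are therefore both $\asymp A_j^\nu$. Applying this for $j=i$ and
$j=i+1$ gives $N\asymp\Lambda_N\asymp A_i^\nu$. By (B2) and \eqref{outer2},
$1\le\lambda_N\le\rho A_i^{2\tau-1}$. Finally, the definition of $\tau$ yields
$(2\tau-1)/\nu=\theta$ and $1/\nu=1+\beta^\star(\theta)$.
\end{proof}

\section{Optimality of the anytime exponent}\label{sec:lower}

The bounds of Lemma~\ref{lem:1d} do not suffice here, because they use only one overshoot.
We first construct an instance that exploits many overshoots in succession. From it we
deduce that long overshoots must be rare.

Throughout this section we fix a schedule and a number $r\in(0,q)$, and we set
\[
\delta=1-2^{r-q}\in(0,1),\qquad c=1+\delta,\qquad Q=2c\,\delta^{-2}\exp(2c/\delta^2).
\]
For an interval $I=\{i,\ldots,j\}$, we call $\mu_i,\ldots,\mu_{j-1}$ its \emph{inner}
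overshoots and define
\[
w(I)=Q\sum_{k=i}^j\lambda_k+\sum_{k=i}^{j-1}\mu_k^+ .
\]

\subsection{A hard instance for varying proximal parameters}

The circular arc, the backward construction and the chain of thresholds below follow Ye and
Liu \cite[Lemmas 3.1 and 3.2]{YL26}. Their statements are for GD, so we give a full proof
for arbitrary $\lambda_k$. Let
\[
\cK=\{(\xi,\eta)\in\R^2:\ 0\le\delta\eta\le\xi,\ \ \xi^2+\eta^2+2\delta\eta\le c^2\},
\qquad \psi(z)=\max_{g\in\cK}\langle g,z\rangle .
\]
The compact convex set $\cK$ has nonempty interior and contains $(0,0)$, $(c,0)$ and
$(\delta,1)$. On it $\xi\le c$. Recall that $g\in\partial\psi(z)$ if and only if $g\in\cK$
and $z\in N_\cK(g)$.

\begin{lemma}\label{lem:plane}
For every interval $I=\{i,\ldots,j\}$ there is a run of the iterations $i,\ldots,j$ on $\psi$
such that $z^j=0$, $g^j=(\delta,1)$, and every $z^k$ has nonnegative coordinates. Its starting
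point $x^i=(X,Y)$ satisfies $X,Y>0$ and $X+Y/\delta\le c\,w(I)$.
\end{lemma}
\begin{proof}
Put $x^j=\lambda_j(\delta,1)$ and $h_k=\alpha_k\lambda_k$. Given $x^{k+1}$, let $g^k$ be a
fixed point of the continuous map $g\mapsto P_\cK(g+x^{k+1}+\mu_kg)$ on $\cK$, which exists
by Brouwer's theorem. Then $z^k:=x^{k+1}+\mu_kg^k$ lies in $N_\cK(g^k)$. With
$x^k:=x^{k+1}+h_kg^k$, the relations \eqref{run} hold. Write $x^k=(X_k,Y_k)$. Since all
$g^k$ lie in $\cK$, we have $0<\delta Y_k\le X_k$ and
$X_i\le c(\sum_{k=i}^{j-1}h_k+\lambda_j)$.

Fix $k<j$, and write $g^k=(\xi,\eta)$ and $z^k=(\hat X,\hat Y)$. Because $z^k\in N_\cK(g^k)$,
\[
z^k=t_0(\xi,\eta+\delta)-t_1(0,1)+t_2(-1,\delta),\qquad t_0,t_1,t_2\ge0,
\]
where $t_0$, $t_1$, $t_2$ can be positive only if, respectively, the quadratic constraint is
active, $\eta=0$, or $\xi=\delta\eta$. Suppose that $t_2>0$. Then
\[
0\ge\delta Y_k-X_k=t_0\delta^2-t_1\delta+t_2(1+\delta^2),
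\]
so $t_1>0$. This forces $g^k=0$, $t_0=0$ and $X_k=-t_2<0$, which is impossible. Hence $t_2=0$
and $\hat X=t_0\xi\ge0$. If $\eta=0$, then $\hat Y=Y_k>0$. If $\eta>0$, then
$\hat Y=t_0(\eta+\delta)\ge0$.

Consider $\chi=\xi Y_k-\eta X_k=\xi\hat Y-\eta\hat X$. It equals $\xi Y_k$ if $\eta=0$ and
$\delta\hat X$ if $\eta>0$, so $\chi\ge0$. The slopes $\kappa_k=Y_k/X_k\in(0,1/\delta]$ satisfy
\[
\kappa_{k+1}-\kappa_k=\frac{h_k\chi}{X_kX_{k+1}}\ge0 .
\]
Let $\bar\lambda=\max_{k\in I}\lambda_k$. We claim that
\begin{equation}\label{slope}
\log\frac{Y_k}{Y_{k+1}}\le\frac{2c}\delta(\kappa_{k+1}-\kappa_k)
\qquad\text{whenever }X_k\ge2c\bar\lambda .
\end{equation}
If $\eta=0$, the left side is zero. If $\eta>0$, then $\hat X=X_k-\lambda_k\xi\ge X_k/2$, so
$\kappa_{k+1}-\kappa_k\ge h_k\delta/(2X_{k+1})$. Moreover, $\chi\ge0$ gives
$\eta\le\xi\kappa_k\le c\kappa_{k+1}$. Thus
$\log(Y_k/Y_{k+1})\le h_k\eta/Y_{k+1}\le ch_k/X_{k+1}$, which proves \eqref{slope}.

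Let $k'$ be the first index in $I$ with $X_{k'}<2c\bar\lambda$. It exists because
$X_j=\delta\lambda_j$. Then $Y_{k'}\le2c\bar\lambda/\delta$, and summing \eqref{slope} over
$i\le k<k'$ gives $Y_i/\delta\le Q\bar\lambda$. Since $c+Q\le cQ$, this and the bound on $X_i$
yield $X_i+Y_i/\delta\le c\,w(I)$.
\end{proof}

\begin{lemma}[Chain of overshoots]\label{lem:chain}
Let $0=k_0<k_1<\cdots<k_J=N$ with $\mu_{k_j}>0$ for $1\le j\le J$, and let
$I_j=\{k_{j-1}+1,\ldots,k_j\}$. Then
\[
\prod_{j=1}^J\frac{\mu_{k_j}}{c\,w(I_j)}\le2\sqrt{\lambda_{N+1}E_{N+1}} .
\]
\end{lemma}
\begin{proof}
Let $(X^{(j)},Y^{(j)})$ be the starting point given by Lemma~\ref{lem:plane} for $I_j$. Set
$D_1=1$ and $T_1=0$. For $1\le j\le J$, set
\[
s_j=\frac{D_j}{X^{(j)}+Y^{(j)}/\delta},\qquad T_{j+1}=s_jY^{(j)},\qquad D_{j+1}=s_j\mu_{k_j}.
\]
Then $D_{J+1}$ is at least the product in the statement. For $v\in\R^{J+1}$ and $j\le J$, define
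\[
\pi_j(v)=\bigl(v_j-T_j-T_{j+1}/\delta,\ \ T_{j+1}-v_{j+1}\bigr),\qquad
\Phi_j(v)=s_j\psi(\pi_j(v)).
\]
Let $\Phi_{J+1}(v)=\frac{D_{J+1}}{2\lambda_{N+1}}(v_{J+1}-T_{J+1})^+$ and
$f=\sum_{j=1}^{J+1}\Phi_j$. All $\Phi_j$ are convex and nonnegative. For $j\le J$ they have
two further properties.
\begin{enumerate}[label=(\alph*)]
\item $\Phi_j(v)=0$ if $v_j\le T_j$ and $v_{j+1}\ge0$. This holds because
$0\le\delta\eta\le\xi$ on $\cK$.
\item $\Phi_j(v)\ge\tilde\Phi_j(v):=cs_j(v_j-T_j-T_{j+1}/\delta)^+$, with equality if
$v_{j+1}\ge T_{j+1}$. This holds because $\cK$ contains $(0,0)$ and $(c,0)$, and
$0\le\xi\le c$ and $\eta\ge0$ on $\cK$.
\end{enumerate}
By (a), $f(0)=0$, so $x^\star=0$ is a minimizer. Start from $x^1=(1,0,\ldots,0)$. We show by
induction on $j\le J+1$ that $x^{k_{j-1}+1}$ has $j$th coordinate $T_j+D_j$ and that its later
coordinates vanish. This is true for $j=1$.

Assume it for some $j\le J$. Then $\pi_j(x^{k_{j-1}+1})=s_j(X^{(j)},Y^{(j)})$. Consider
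\[
f_j=\bigl(\Phi_1+\cdots+\Phi_{j-2}+\tilde\Phi_{j-1}\bigr)+\Phi_j\le f,
\]
where the bracket is absent for $j=1$. The bracket depends only on $v_1,\ldots,v_{j-1}$, and
$\Phi_j$ depends only on $(v_j,v_{j+1})$, on which $\pi_j$ is an isometry. Hence, if the
iterations in $I_j$ are run on $f_j$, their images under $\pi_j$ are $s_j$ times the run of
Lemma~\ref{lem:plane}, and the coordinates after $j+1$ stay zero. Each proximal point $z$ of
this run has $\pi_j(z)\ge0$, so $z_j\ge T_j$ and $z_{j+1}\le T_{j+1}$. By (a) and (b),
$f(z)=f_j(z)$. As $f\ge f_j$ everywhere, $z$ is also the proximal point for $f$. So the runs
on $f$ and on $f_j$ agree during $I_j$. At the end,
$\pi_j(x^{k_j+1})=-s_j\mu_{k_j}(\delta,1)$, so the $(j+1)$st coordinate is
$T_{j+1}+D_{j+1}$. This completes the induction.

The same comparison with $f_{J+1}$ shows that the last coordinate of $z^{N+1}$ is
$T_{J+1}+D_{J+1}/2$. Hence $E_{N+1}\ge f(z^{N+1})\ge D_{J+1}^2/(4\lambda_{N+1})$.
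\end{proof}

\subsection{Counting long overshoots}

Consider partitions of an interval $I$ into consecutive intervals $I_1,\ldots,I_n$, $n\ge1$,
such that the overshoots $m_1,\ldots,m_{n-1}$ between neighboring intervals are positive.
Define
\[
V(I)=\max\frac{m_1\cdots m_{n-1}}{\prod_{i=1}^n\bigl(c\,w(I_i)\bigr)},\qquad
U(I)=Q\Bigl(\sum_{k\in I}\lambda_k^r\Bigr)^{1/r},
\]
where the maximum is over these partitions. Recursive estimates of such maxima appear in
\cite{JCY26,YL26}. The strengthened induction hypothesis \eqref{ind} below makes the argument
short and allows unequal $\lambda_k$.

\begin{lemma}\label{lem:V}
Every interval $I$ satisfies $V(I)\ge1/(c\,U(I))$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{gap}
1-x-y\ge c\,xy\qquad\text{if }x,y>0\text{ and }x^r+y^r=1 .
\end{equation}
Assume $x\le y$, so that $x\le1/2$. Let $\zeta=(x^q+y^q)^{1/q}\le1$. Lemma~\ref{lem:silver},
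applied to $x/\zeta$ and $y/\zeta$, gives $x+y+xy\le\zeta$. Also
$1-\zeta\ge1-x^q-y^q\ge x^r(1-x^{q-r})\ge\delta xy$. Adding these inequalities gives \eqref{gap}.

We now prove by induction on $|I|$ that
\begin{equation}\label{ind}
\log\bigl(c\,U(I)V(I)\bigr)\ge\frac{(w(I)-U(I))^+}{t}
\end{equation}
for every $t>0$ that is at least as large as all inner overshoots of $I$. If $w(I)\le U(I)$,
the partition with $n=1$ suffices. Suppose that $w(I)>U(I)$. Since
$U(I)\ge Q\sum_{k\in I}\lambda_k$, the interval has a positive inner overshoot. Split $I$ at
its largest inner overshoot $m$ into $I'$ and $I''$. Then
\[
V(I)\ge mV(I')V(I''),\qquad w(I)=w(I')+w(I'')+m .
\]
Put $m^*=U(I)-U(I')-U(I'')$. By \eqref{gap}, $m^*\ge c\,U(I')U(I'')/U(I)>0$. Apply \eqref{ind}
to $I'$ and $I''$ with $t=m$ to obtain
\begin{align*}
\log\bigl(c\,U(I)V(I)\bigr)
&\ge\log\frac{m\,U(I)}{c\,U(I')U(I'')}+\frac{w(I')-U(I')+w(I'')-U(I'')}{m}\\
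&\ge\Bigl(\log\frac m{m^*}+\frac{m^*}m-1\Bigr)+\frac{w(I)-U(I)}m .
\end{align*}
The bracket is nonnegative and $m\le t$, so \eqref{ind} holds for $I$.
\end{proof}

The following estimate has the form of the step count in \cite[Theorem 2.2]{JH26}. That
theorem has the exact exponent $q$, but it concerns a fixed smoothness constant.

\begin{lemma}\label{lem:count}
Suppose that $\lambda_kE_k\le K$ for all $k$. Then there is a constant $C$, depending only on
$K$ and $r$, such that for all $N\ge1$ and $t>0$,
\[
\sum_{k\le N}\min\{\mu_k^+,t\}\le C\bigl((Nt)^{1-r}\Lambda_N^r+t\bigr).
\]
\end{lemma}
\begin{proof}
Let $P=\sum_{k\le N}\lambda_k^r\le N^{1-r}\Lambda_N^r$. For $s>0$, let $n=n(s)$ be the number
of indices $k\le N$ with $\mu_k>s$. If $n\ge1$, these indices are the right endpoints of
consecutive intervals $I_1,\ldots,I_n$, the first of which starts at $1$. Refine each $I_j$ by
a partition that attains $V(I_j)$. Lemmas~\ref{lem:chain} and \ref{lem:V} give
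\[
2\sqrt K\ge\prod_{j=1}^n sV(I_j)\ge\prod_{j=1}^n\frac{s}{c\,U(I_j)}
\ge\Bigl(\frac{s}{cQ}\Bigl(\frac nP\Bigr)^{1/r}\Bigr)^n .
\]
The last step is the arithmetic--geometric mean inequality, with $\sum_jU(I_j)^r\le Q^rP$.
Hence either $n\le(2cQ/s)^rP$ or $2^n\le2\sqrt K$. In all cases
\[
n(s)\le(2cQ)^rPs^{-r}+\bigl(\log_2(2\sqrt K)\bigr)^+ .
\]
The sum in the statement equals $\int_0^tn(s)\,ds$, and $r<1$.
\end{proof}

\subsection{The lower bound}

We state the theorem for a nondecreasing majorant $L_N$ of $\Lambda_N$. The two cases of
interest are $L_N=\Lambda_N$ and $L_N=CN$.

\begin{theorem}[Limit of anytime acceleration]\label{thm:lower}
Consider any schedule, and let $L_N\ge\Lambda_N$ be nondecreasing. Suppose that, for some
$K>0$ and $\beta>0$,
\begin{equation}\label{hyp}
E_N\le\frac{K}{L_NN^\beta}\qquad\text{for all }N\ge1 .
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item Then $\beta\le1-1/p$.
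\item If in addition $\lambda_N\le KN^{\theta-1}L_N$ for some $\theta\in[0,q]$ and all $N$,
then $\beta\le\beta^\star(\theta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{huber}, the numbers $u_N=H_N/(L_NN^\beta)$ are at least $1/(4K)$. There are a
constant $M\ge1$ and an infinite set $\mathcal N$ such that $u_j\le Mu_N$ whenever
$j\le N\in\mathcal N$. Indeed, if $(u_N)$ is unbounded, take the indices at which it reaches
a new maximum, and otherwise take all indices. From now on $N\in\mathcal N$ is large. Then
\begin{equation}\label{reg}
H_j\le M\,\frac{L_j}{L_N}\Bigl(\frac jN\Bigr)^\beta H_N\qquad(j\le N).
\end{equation}
By \eqref{flip}, \eqref{hyp} and $H_{j-1}\le H_j$,
\begin{equation}\label{mu}
(\mu_{j-1}^+)^2\le4K\,\frac{\lambda_j}{L_j}\,j^{-\beta}H_j^2\qquad(j\ge2).
\end{equation}
In each of the two cases we find $e>0$ and $C_1>0$, independent of $N$, such that
\begin{equation}\label{tail}
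\sum_{k<N}(\mu_k-t)^+\le\frac{H_N}4\qquad\text{for }t=C_1N^{-e}H_N .
\end{equation}

\emph{Case (i).} Insert \eqref{reg} into \eqref{mu}. This gives
$(\mu_{j-1}^+)^2\le4KM^2(\lambda_j/L_N)N^{-\beta}H_N^2$ for $2\le j\le N$, and therefore
\[
\sum_{k<N}(\mu_k^+)^2\le4KM^2N^{-\beta}H_N^2 .
\]
Since $(\mu-t)^+\le(\mu^+)^2/(4t)$, we obtain \eqref{tail} with $e=\beta$ and $C_1=4KM^2$.

\emph{Case (ii).} Fix $\kappa\in(0,1)$ with $M\kappa^\beta\le1/4$, and let
$n=\lfloor\kappa N\rfloor$. By \eqref{reg}, $\sum_{k<n}\mu_k^+\le H_n\le H_N/4$. For
$n\le k<N$, \eqref{mu} gives $(\mu_k^+)^2\le4K^2(\kappa N)^{\theta-1-\beta}H_N^2$. So
\eqref{tail} holds with $e=(1+\beta-\theta)/2$ and $C_1=2K\kappa^{-e}$.

By \eqref{hyp} we have $\lambda_kE_k\le K$ for all $k$, so Lemma~\ref{lem:count} applies for
every $r\in(0,q)$. Together with \eqref{tail}, it gives
\[
H_N=\Lambda_N+\sum_{k<N}\min\{\mu_k^+,t\}+\sum_{k<N}(\mu_k-t)^+
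\le L_N+C\bigl((Nt)^{1-r}L_N^r+t\bigr)+\frac{H_N}4 .
\]
Here $L_N\le4KN^{-\beta}H_N$ and $t=C_1N^{-e}H_N$ are both $o(H_N)$. Hence
$H_N\le C'(N^{1-e}H_N)^{1-r}L_N^r$ for some $C'$ independent of $N$. It follows that
\[
\Bigl(\frac{N^\beta}{4K}\Bigr)^r\le\Bigl(\frac{H_N}{L_N}\Bigr)^r\le C'N^{(1-e)(1-r)} .
\]
Let $N\to\infty$ in $\mathcal N$, and then let $r\uparrow q$. We obtain
$\beta q\le(1-e)(1-q)$. For $e=\beta$ this is $\beta\le1-q$. For $e=(1+\beta-\theta)/2$ it is
$\beta\le(1+\theta)(1-q)/(1+q)=\beta^\star(\theta)$.
\end{proof}

\begin{corollary}[Optimal anytime exponents]\label{cor}
Let $\theta\ge0$. Among all schedules with $\Lambda_N=O(N)$ and $\lambda_k=O(k^\theta)$, the
largest $\beta$ for which $E_N=O(N^{-1-\beta})$ can hold is $\beta^\star(\theta)$. Under the
condition $\Lambda_N=O(N)$ alone, the optimal rate exponent is $2-1/p$.
\end{corollary}
\begin{proof}
Each $E_N$ is finite, so such a bound implies \eqref{hyp} with $L_N=CN$ and a suitable $K$.
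Use part (ii) of Theorem~\ref{thm:lower} if $\theta\le q$, and part (i) otherwise.
Theorem~\ref{thm:upper}, with $\min\{\theta,q\}$ in place of $\theta$, attains the exponent.
\end{proof}

\subsection{Discussion on the role of the proximal parameters}

The gain of RPPA over PPA in function value is governed by three exponents,
\[
\frac{p-1}{p+1}\approx0.1195,\qquad\frac{p-1}{p}\approx0.2136,\qquad p-1\approx0.2716 .
\]
The first is the best anytime gain for constant $\lambda_k$. The second is the best anytime
gain for arbitrary $\lambda_k$. The third is the gain obtained in \cite{WMYZ24} for a known
horizon.

Regular growth of the proximal parameters does not improve on the first exponent. For
example, $\lambda_k=k^s$ with $s>-1$ satisfies $\lambda_N=O(\Lambda_N/N)$, so
Theorem~\ref{thm:lower}(ii) applies with $L_N=\Lambda_N$ and $\theta=0$. Any further gain
requires parameters that are occasionally much larger than their running average. By the
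same theorem, the second exponent cannot be reached if they exceed that average by only a
factor $O(N^\theta)$ with $\theta<1/p$. By part (i), larger deviations bring no further
improvement.

\section{Conclusion}\label{sec:con}

We have determined how far the anytime guarantees of RPPA can be improved when both the
relaxation and the proximal parameters vary. For the function value residual, the optimal
gain over PPA has exponent $1-1/p$. With a bounded average proximal parameter, this gives the
rate $O(1/N^{2-1/p})$ at every iteration. For the subgradient norm and $\Lambda_N\to\infty$,
the optimal anytime bound is asymptotically $1/(2\Lambda_N)$, which TV's schedule already
attains.

Several questions remain. Theorem~\ref{thm:lower} identifies the exponent but does not exclude
improvements of Theorem~\ref{thm:upper} by subpolynomial factors. The methods of \cite{JH26}
might close this gap if they can be extended to unequal $\lambda_k$. Our lower bounds are for
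deterministic, predetermined, positive parameters and for the current iterate $z^N$, and the
instances in Lemma~\ref{lem:chain} have dimension up to $N+1$. We have not optimized the
constant in Theorem~\ref{thm:upper}. Finally, our results do not decide the conjecture of
\cite{WMYZ24} that the silver schedule is exactly optimal for the subgradient norm at a fixed
horizon.

\end{document}
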